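\documentclass[11pt]{article}
\usepackage{fullpage,booktabs,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Ch}{\mathsf{T}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{ODIN: The Round Complexity of a Distributed Newton Step\\ in High Dimension with Many Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
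\maketitle

\begin{abstract}
We study how many communication rounds are needed to compute a regularized Newton step for the global, possibly indefinite, Hessian of a finite sum in $d$ variables. Messages contain $O(d)$ numbers and the data are distributed arbitrarily. If $\phi$ is the regularization parameter and $r(\psi)$ bounds the effective dimension of the Hessian at scale $\psi$, then
\[
\min_{\psi\ge\phi}\ \max\big\{r(\psi)^2/d,\ \psi/\phi\big\}
\]
rounds suffice, up to logarithmic factors. Thus over-parameterization reduces the number of rounds. Once $d\ge r(\phi)^2$, that number is logarithmic, whatever the condition number. We prove a matching lower bound, up to logarithmic factors, against all randomized protocols with $O(d\log d)$-bit messages. It holds for every profile $r$ for which the expression above is at most $d^{1/24}$, and it uses polynomially many workers with large indefinite local Hessians. For non-convex functions with bounded, $M$-Lipschitz Hessians of effective dimension at most $\sqrt d$ at scale $\sqrt{M\varepsilon}$, the resulting method, ODIN, finds a second-order $\varepsilon$-stationary point in $\tO(\varepsilon^{-3/2})$ rounds. This is the rate of the centralized cubic Newton method.
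\end{abstract}

\section{Introduction}

Suppose that a driver machine and $m$ workers cooperate to solve
\begin{equation}\label{eq:problem}
\min_{w\in\mathbb{R}^d}\Big\{f(w)\triangleq\frac1m\sum_{j=1}^m f_j(w)\Big\},
\end{equation}
where $f_j$ is known to worker $j$ alone. Local computation is cheap, communication rounds are expensive, and a message can carry a vector but not a Hessian. Newton-type methods are used in this environment in the hope that more local work will buy fewer rounds.

The method DINO of Crane and Roosta \cite{DINO} pursues this for non-convex functions and arbitrary data distribution. With $g=\nabla f(w)$ and $H_j=\nabla^2f_j(w)$, each worker minimizes $\|H_jp+g\|^2+\phi^2\|p\|^2$ and corrects the solution, if necessary, by a multiple of $(H_j^2+\phi^2I)^{-1}g$. The driver averages the results. DINO converges under weak assumptions, but its guaranteed rate is no better than that of gradient descent. The obstacle is that the $H_j$ need not resemble the global Hessian $H=\frac1m\sum_jH_j$.

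We ask what it costs to solve the same two sub-problems for $H$ itself. Both solutions are contained in the complex vector
\begin{equation}\label{eq:step}
x\triangleq(\phi I+\ii H)^{-1}g=\phi(H^2+\phi^2I)^{-1}g+\ii\,\operatorname*{argmin}_p\big\{\|Hp+g\|^2+\phi^2\|p\|^2\big\},
\end{equation}
which we call the \emph{Newton step}. The answer depends on the \emph{effective dimension}
\begin{equation}\label{eq:deff}
d_\psi(H)\triangleq\tr\big(H^2(H^2+\psi^2I)^{-1}\big)\le\min\big\{\operatorname{rank}H,\ \|H\|_*/\psi,\ \|H\|_F^2/\psi^2\big\}.
\end{equation}
If this equals $r$, then describing the dominant eigenspace of $H$ takes about $rd$ numbers, that is, $r$ rounds. We show that the Newton step takes only about $d+r^2$ numbers, and we determine the trade-off when $r^2>d$. This gives one precise form to the connection with over-parameterized problems that is proposed as future work in \cite{DINO}.

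\subsection*{Related Work}

DANE \cite{DANE}, DiSCO \cite{DiSCO} and GIANT \cite{GIANT} improve on first-order methods when the problem is convex and the local Hessians are close to the global one. Without such similarity, one can run a Krylov method, which spends about one round on each large eigenvalue \cite{AL}. One can also transmit compressed Hessians \cite{FedNL} or $d\times k$ sketches \cite{FedNS}. The latter take $k$ rounds, with $k$ of the order of an effective dimension.

For non-convex functions with Lipschitz gradient and Hessian, accelerated methods need $\tO(\varepsilon^{-7/4})$ gradients, and hence rounds \cite{CDHS}. Cubic Newton needs $O(\varepsilon^{-3/2})$ iterations \cite{NP}, which is optimal for second-order oracles \cite{LB}, but each iteration uses a whole Hessian. Reusing or learning Hessians gives bounds that grow polynomially with $d$ \cite{lazy,JMP}. Spectral decay improves the exponent $7/4$ for gradient methods \cite{Liu}, through bounds that do not improve with $d$.

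The closest precursor of our solver is the multi-level sketched preconditioner of Derezi\'nski, Musco and Yang \cite{DMY}, which was designed to save running time. We take from it the idea of applying a low-rank preconditioner without forming it. We expect that their scheme would give a similar number of rounds, with more logarithmic factors. Our iteration has a single level and is a two-sketch relative of dual random projection \cite{DRP}. Small two-sided sketches were used for distributed principal component analysis in \cite{BWZ}.

Arjevani and Shamir \cite{AS} proved round lower bounds for methods whose iterates obey a span condition. These bounds survive the addition of unused coordinates, so such methods gain nothing from a large $d$. For unrestricted protocols they showed that a single round requires $\Omega(d^2)$ bits, and they asked for multi-round bounds. Other known bounds concern total communication \cite{VWW}, matrix-vector products \cite{DEM}, or logarithmically many rounds of linear measurements \cite{KW}. Matching our algorithm requires a different kind of statement. Polynomially many rounds must remain necessary even when every worker may send a number of bits proportional to the size of its whole matrix.

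\begin{table}[t]
\centering\small
\caption{Rounds needed for the Newton step \eqref{eq:step} with messages of $O(d)$ numbers and arbitrary data distribution, up to logarithmic factors.}\label{table}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
& Rounds & Restrictions\\
\midrule
Transmitting the Hessians & $d$ & None\\
Krylov methods \cite{AL} & $\min_{\psi\ge\phi}\max\{r(\psi),\psi/\phi\}$ & Exact arithmetic\\
\textbf{Theorem \ref{thm:solver}} & $\min_{\psi\ge\phi}\max\{r(\psi)^2/d,\psi/\phi\}$ & Shared randomness\\
\textbf{Lower bound, Theorem \ref{thm:lower}} & $\min_{\psi\ge\phi}\max\{r(\psi)^2/d,\psi/\phi\}$ & Value at most $d^{1/24}$, $m\ge d^C$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Contributions}

We call our method ODIN, for ``\textbf{O}ver-parameterized \textbf{DI}stributed \textbf{N}ewton''. Our results are the following; see also Table~\ref{table}.

\begin{enumerate}
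\item The Newton step can be computed to relative error $\eta$, with constant success probability, in $O(r^2/d+\log(d/\eta))$ rounds, where $r\ge d_\phi(H)$. Nothing is assumed about the local Hessians or about the norm or signature of $H$. Theorem~\ref{thm:solver} also gives the full trade-off in Table~\ref{table}.

\item This trade-off is optimal among all protocols, up to logarithmic factors, under the restrictions in Table~\ref{table} (Theorem~\ref{thm:lower}). The main ingredient is Theorem~\ref{thm:wigner}. It concerns an $n\times n$ Wigner matrix split among polynomially many workers, with $\phi\ge n^{-1/12}$. Beating the round count of Krylov methods by a large constant factor then requires $\Omega(n^2)$ bits per worker.

\item Suppose that the Hessian of $f$ is bounded and $M$-Lipschitz, with effective dimension at most $\sqrt d$ at scale $\sqrt{M\varepsilon}$. Then ODIN finds a second-order $\varepsilon$-stationary point in $\tO(\varepsilon^{-3/2})$ rounds (Theorem~\ref{thm:nonconvex}). Under the Polyak--{\L}ojasiewicz (PL) inequality it converges linearly, and the Lipschitz constant of the gradient enters only through logarithms (Corollary~\ref{cor:PL}).
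\end{enumerate}

\subsection*{Notation and Definitions}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $A^*$ for the conjugate transpose. The letters $c$ and $C$ denote positive absolute constants whose values may change. We set $K_\psi\triangleq\psi I+\ii H$, so that $\|K_\psi^{-1}\|\le1/\psi$.

In our algorithms, a \emph{round} is one broadcast followed by one reduce operation, each on $O(d)$ numbers. All machines share a source of randomness. The lower bound applies to a larger class. In a \emph{protocol with $B$-bit messages}, each worker sends $B$ bits per round. These may be any measurable function of its data, the shared randomness and all messages of earlier rounds. The driver holds no data and computes the output from the messages.

A \emph{profile} is a non-increasing function $r:(0,\infty)\to(0,d]$ such that $\psi^2r(\psi)$ is non-decreasing. Profiles are continuous, and $\psi\mapsto d_\psi(H)$ is a profile for every $H\ne0$. We define
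\begin{equation}\label{eq:R}
\cR(\phi)\triangleq\min_{\psi\ge\phi}\ \max\big\{r(\psi)^2/d,\ \psi/\phi\big\}.
\end{equation}

\section{Derivation}\label{sec:derivation}

We first describe the solver for \eqref{eq:step}, which is Algorithm~\ref{alg:solver}. We then use it to build the optimization method, which is Algorithm~\ref{alg:odin}.

\subsection*{Sub-Problem}

Let $S_1,S_2\in\mathbb{R}^{k\times d}$ have independent $\mathcal{N}(0,1/k)$ entries. Worker $j$ computes $S_1H_jS_2^T$ with $k$ local Hessian-vector products. In $\lceil k^2/d\rceil$ rounds, the driver obtains
\[
\hat H=S_1HS_2^T\in\mathbb{R}^{k\times k}.
\]
Define the real-linear map $\Sigma(u+\ii v)=S_1^TS_1u+\ii S_2^TS_2v$. We precondition $K_\psi$ by $\hat K_\psi\triangleq\psi I+\ii H\Sigma$. To solve $\hat K_\psi z=b$, the driver solves
\begin{equation}\label{eq:core}
\begin{bmatrix}\psi I&-\hat H\\ \hat H^T&\psi I\end{bmatrix}
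\begin{pmatrix}\xi_1\\ \xi_2\end{pmatrix}
=\begin{pmatrix}S_1\re b\\ S_2\im b\end{pmatrix}
\quad\text{and sets}\quad
z=\frac1\psi\Big(b-\ii H\big(S_1^T\xi_1+\ii S_2^T\xi_2\big)\Big).
\end{equation}
The block matrix is $\psi I$ plus a skew-symmetric matrix, so its inverse has norm at most $1/\psi$. Substitution gives $S_1\re z=\xi_1$ and $S_2\im z=\xi_2$, and therefore $\hat K_\psi z=b$. The only communication in \eqref{eq:core} is one product with $H$, which takes one round.

\begin{algorithm}[t]
\caption{Solver for $K_\psi z=b$}\label{alg:solver}
\begin{algorithmic}[1]
\STATE \textbf{input} $b\in\mathbb{C}^d$, $\psi>0$ and the sketch $\hat H$. Set $z_0=0$.
\FOR{$t=0,1,2,\ldots$}
\STATE Compute $b-K_\psi z_t$ in one round.
\STATE Compute $z_{t+1}=z_t+\hat K_\psi^{-1}(b-K_\psi z_t)$ in one round, using \eqref{eq:core}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection*{Update Direction}

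Like other Newton-type methods for non-convex problems, for example \cite{ROW}, ODIN chooses between a direction of negative curvature and a damped Newton direction. Let $\|H\|\le L$ and $0<\phi\le\psi$, and put
\begin{equation}\label{eq:P}
P\triangleq\sum_{l=0}^{\bar l}\re K_{2^l\psi}^{-1}=\sum_{l=0}^{\bar l}2^l\psi\,(H^2+4^l\psi^2I)^{-1},
\qquad \bar l=\big\lceil\log_2\max\{1,L/\psi\}\big\rceil .
\end{equation}
We will see that $P$ is within a constant factor of $(|H|+\psi I)^{-1}$. Replacing each inverse by a fixed number of steps of Algorithm~\ref{alg:solver} gives a linear map $\tilde P$ on $\mathbb{R}^d$. Define
\[
\tilde A_\sigma=I-\tfrac1{20}\tilde P(H+\sigma I),\qquad \beta=\frac{\phi}{100\psi},
\]
and let $\Ch_q$ be the Chebyshev polynomial of degree $q$.

The candidate direction of negative curvature, $u$, is the normalization of $\Ch_q(\tilde A_\phi)v$, where $v$ is uniform on the unit sphere. (We set $u=0$ if this vector vanishes.) The damped Newton direction $p^\star=-(H+4\phi I)^{-1}g$ is a fixed point of $p\mapsto\tilde A_{4\phi}p-\tilde Pg/20$. We run $q$ steps of the Chebyshev semi-iteration for this map, starting at zero. The result $p$ satisfies
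\begin{equation}\label{eq:p}
p^\star-p=\Ch_q\big(\tilde A_{4\phi}/(1-\beta)\big)\,p^\star\big/\,\Ch_q\big(1/(1-\beta)\big).
\end{equation}
By the three-term recurrence, $u$ and $p$ each require $O(q)$ applications of $\tilde P$ and $H$.

\subsection*{Step-Size}

If the Hessian is $M$-Lipschitz, then it changes by at most $\phi$ over a distance $\phi/M$. We limit every step to this length, so no line search is needed.

\begin{algorithm}[t]
\caption{ODIN}\label{alg:odin}
\begin{algorithmic}[1]
\STATE \textbf{input} $w_0\in\mathbb{R}^d$, parameters $0<\phi\le\psi$, and bounds $L$, $M$ and $r(\psi)$.
\FOR{$t=0,1,2,\ldots$}
\STATE Compute $g=\nabla f(w_t)$ and a fresh sketch $\hat H$ of $H=\nabla^2f(w_t)$. Compute $u$.
\IF{$u^THu\le-\phi/2$}
\STATE Set $w_{t+1}=w_t\pm(\phi/M)u$, with the sign chosen so that $\langle g,w_{t+1}-w_t\rangle\le0$.
\ELSE
\STATE Compute $p$ and set $w_{t+1}=w_t+\alpha p$, where $\alpha=\min\{1,\phi/(M\|p\|)\}$.
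\STATE If $\alpha=1$, call this iteration a \emph{full step}.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

We use one standard fact about Gaussian sketches. Let $S\in\mathbb{R}^{k\times d}$ have independent $\mathcal{N}(0,1/k)$ entries. Let $Y$ be a fixed matrix with $\|Y\|\le a$ and $\|Y\|_F^2\le a^2\rho$, where $1\le\rho\le k$. Then, with probability at least $1-2e^{-\rho}$,
\begin{equation}\label{eq:sketch}
\|Y^T(S^TS-I)Y\|\le Ca^2\sqrt{\rho/k}\qquad\text{and}\qquad\|SY\|_F^2\le Ca^2\rho .
\end{equation}
The first inequality is the sample covariance bound of Koltchinskii and Lounici \cite{KL}, applied to the covariance $Y^TY$. The second is Gaussian concentration for the Lipschitz function $S\mapsto\|SY\|_F$.

\begin{theorem}[Cost of a Newton Step]\label{thm:solver}
There is an absolute constant $C_1$ with the following property. Let $H$ be symmetric with $d_\psi(H)\le r$, let $\delta,\eta\in(0,1/2]$, and put $\rho=r+\log(12/\delta)$. If $k\ge16C_1\rho$, then with probability at least $1-\delta$, Algorithm~\ref{alg:solver} satisfies
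\begin{equation}\label{eq:rate}
\|z_t-K_\psi^{-1}b\|\le Cd\,(C_1\rho/k)^{(t-1)/4}\,\|K_\psi^{-1}b\|\qquad\text{for all }b\in\mathbb{C}^d,\ t\ge1 .
\end{equation}
Consequently, for any $\phi\le\psi$, a vector $\hat x$ with $\|\hat x-x\|\le\eta\|x\|$, where $x$ is as in \eqref{eq:step}, can be computed with the same probability in
\[
O\Big(\frac{\rho^2}{d}+\frac\psi\phi\,\log\frac{2d\psi}{\phi}\,\log\frac1\eta\Big)
\]
rounds. If $\phi=\psi$, then $O(\rho^2/d+\log(d/\eta))$ rounds suffice.
\end{theorem}

\begin{proof}
Let $D=H(H^2+\psi^2I)^{-1/2}$ and $E=\psi(H^2+\psi^2I)^{-1/2}$. These are commuting symmetric contractions, and $\|D\|_F^2\le r$. Put
\[
\Theta_1=S_1^TS_1-I,\qquad\Theta_2=S_2^TS_2-I,\qquad Y_1=[\,D,\ EDS_2^T\,],\qquad Y_2=[\,D,\ EDS_1^T\,].
\]
Apply \eqref{eq:sketch} to both sketches, with $Y=I$ and with $Y=D$. For $l=1,2$ this gives $\|\Theta_l\|\le Cd$, $\|S_lD\|\le C$, $\|Y_l\|\le C$ and $\|Y_l\|_F^2\le C\rho$. Since $Y_l$ is independent of $S_l$, two further applications give
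\begin{equation}\label{eq:embed}
\|Y_l^T\Theta_lY_l\|\le C\omega,\qquad\omega\triangleq\sqrt{\rho/k}.
\end{equation}
The total failure probability is at most $12e^{-\rho}\le\delta$.

As $K_\psi^{-1}\ii H=(D+\ii E)D$, we have $\hat K_\psi=K_\psi(I+J)$, where for $z=u+\ii v$,
\[
Jz=(Da_1-Ea_2)+\ii(Ea_1+Da_2),\qquad a_1=D\Theta_1u,\quad a_2=D\Theta_2v .
\]
The error $e_t=K_\psi^{-1}b-z_t$ therefore obeys $e_{t+1}=(I+J)^{-1}Je_t$. The map $J$ can have a large Euclidean norm, so we construct another norm in which it contracts. Let
\[
|z|_1=\|Y_1^T\Theta_1u\|+\|Y_2^T\Theta_2v\|,\qquad|z|_2=\|u\|+\|S_1u\|+\|v\|+\|S_2v\| .
\]
The two blocks of $Y_1^T\Theta_1u$ are $a_1$ and $S_2Ea_1$, and those of $Y_2^T\Theta_2v$ are $a_2$ and $S_1Ea_2$. Together with $\|S_lD\|\le C$, this shows that $|Jz|_2\le C|z|_1$. Next, $\|a_1\|+\|a_2\|\le C|z|_2$, and expanding $Ea_2$ and $Ea_1$ gives
\[
\re Jz=Y_1\begin{pmatrix}a_1+Ev\\-S_2v\end{pmatrix},\qquad
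\im Jz=Y_2\begin{pmatrix}a_2-Eu\\S_1u\end{pmatrix}.
\]
Hence $|Jz|_1\le C\omega|z|_2$ by \eqref{eq:embed}.

In the norm $|z|=|z|_1+\sqrt\omega\,|z|_2$, these two inequalities give $|Jz|\le C\sqrt\omega\,|z|$. For a suitable $C_1$, and $k\ge16C_1\rho$, it follows that $|e_{t+1}|\le(C_1\rho/k)^{1/4}|e_t|$. Since $\sqrt\omega\|z\|\le|z|\le Cd\|z\|$, we obtain \eqref{eq:rate}. Taking $k=\lceil16C_1\rho\rceil$ proves the claim for $\phi=\psi$.

Now let $\phi\le\psi$. A run of $O(\log(2d\psi/\phi))$ steps defines a map $\mathcal{A}$ with $\|\mathcal{A}b-K_\psi^{-1}b\|\le\frac{\phi}{2\psi}\|K_\psi^{-1}b\|$ for all $b$. Keeping the same sketch, iterate $\hat x\leftarrow\hat x+\mathcal{A}(g-K_\phi\hat x)$ from zero. We have $I-K_\psi^{-1}K_\phi=(\psi-\phi)K_\psi^{-1}$ and $\|K_\psi^{-1}K_\phi\|\le1$. Each iteration thus multiplies $\|\hat x-x\|$ by at most $1-\phi/(2\psi)$, and $O((\psi/\phi)\log(1/\eta))$ iterations suffice.
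\end{proof}

The norm of $H$ does not appear in Theorem~\ref{thm:solver}. Moreover, suppose that $\rho\le d^{1/2-\gamma}$ for a fixed $\gamma>0$, and take $\psi=\phi$ and $k=\lfloor\sqrt d\rfloor$. Then \eqref{eq:rate} gives any fixed inverse-polynomial accuracy in a constant number of rounds.

The messages need not be exact. Let $\Lambda\ge\max_j\|H_j\|$, and normalize $\|g\|=\phi=1$. The inverse in \eqref{eq:core} has norm at most $1/\psi$ even if $\hat H$ is rounded. So a rounding error in a message changes one step by at most a factor polynomial in $d,k,\Lambda,\psi$ times that error. Both loops contract in norms within a polynomial factor of the Euclidean norm, and $\|x\|\ge1/(1+\Lambda)$. Hence a number of bits per entry that is logarithmic in $d,k,m,\Lambda,\psi$ and $1/\eta$ is enough.

We now turn to \eqref{eq:problem}, working in exact arithmetic. Apart from differentiability, our assumption concerns only the average $f$.

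\begin{assumption}\label{ass}
Each $f_j$ is twice differentiable, and $f(w_0)-f^*\le\Delta$, where $f^*=\inf f$. There are constants $L,M>0$ and a profile $r$ such that, for all $w,w'$ and $\psi$,
\[
\|\nabla^2f(w)\|\le L,\qquad\|\nabla^2f(w)-\nabla^2f(w')\|\le M\|w-w'\|,\qquad d_\psi(\nabla^2f(w))\le r(\psi).
\]
\end{assumption}

By \eqref{eq:deff}, $r$ can often be bounded independently of $d$. For a linear predictor, the rank of the Hessian is at most the number of samples. For a two-layer network $h(w;a)=N^{-1/2}\sum_{l\le N}\pm\sigma(\langle w_l,a\rangle)$ with inputs $\|a\|\le1$, we have $\|\nabla h\|\le\sup|\sigma'|$ and $\|\nabla^2h\|_F\le\sup|\sigma''|$. If the activation and the loss have bounded first and second derivatives, then $\|\nabla^2f(w)\|_F=O(1)$ for all $w$, at any width and sample size.

In the rest of this section, $\tO$ hides powers of the logarithms of $d$, $L/\phi$, $\psi/\phi$, $1/\delta$ and the number of iterations.

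\begin{lemma}[One Iteration]\label{lem:iteration}
Under Assumption~\ref{ass}, an iteration of Algorithm~\ref{alg:odin} can be carried out in $\tO(r(\psi)^2/d+\sqrt{\psi/\phi})$ rounds so that the following holds with probability at least $1-\delta$. If it is not a full step, then $f(w_{t+1})\le f(w_t)-\phi^3/(12M^2)$. If it is a full step, then $\|p\|\le\phi/M$ and
\begin{equation}\label{eq:full}
f(w_{t+1})\le f(w_t)-\phi\|p\|^2,\qquad\|\nabla f(w_{t+1})\|\le6\phi\|p\|,\qquad\nabla^2f(w_{t+1})\succeq-3\phi I .
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda$ be an eigenvalue of $H$ and let $a=\max\{|\lambda|,\psi\}$. The corresponding eigenvalue of $P$ lies in $[2/(5a),4/a]$. Indeed, the term of \eqref{eq:P} with $2^l\psi\in[a,2a)$ is at least $2/(5a)$. The terms with $2^l\psi\ge a$ sum to at most $2/a$, and so do the others.

Hence the corresponding eigenvalue of $A_\sigma=I-P(H+\sigma I)/20$ lies in $[0,2]$ for $\sigma\in\{\phi,4\phi\}$. For $\sigma=\phi$, it is at most $1$ if $\lambda\ge-\phi$, and at least $1+\beta$ if $\lambda\le-2\phi$. For $\sigma=4\phi$, it is at most $1-\beta$ if $\lambda\ge-2\phi$. By \eqref{eq:rate} and a union bound over the $\bar l+1$ shifts, we can ensure $\|\tilde A_\sigma-A_\sigma\|\le\eta$ with probability $1-\delta/2$. For inverse-polynomial $\eta$, this costs $\tO(1+r(\psi)^2/d)$ rounds for the sketch and $\tO(1)$ rounds per product.

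We need a perturbation bound. For symmetric $A$, let $s=\max\{1,\|A\|\}$ and $\Omega=s+\sqrt{s^2-1}$. Then
\begin{equation}\label{eq:cheb}
\|\Ch_q(\tilde A)-\Ch_q(A)\|\le4q^2\|\tilde A-A\|\,\Omega^q\qquad\text{if }4q^2\|\tilde A-A\|\le1 .
\end{equation}
To see this, use the three-term recurrence to write the difference as $\sum_{l<q}c_l\mathsf{U}_{q-1-l}(A)(\tilde A-A)\Ch_l(\tilde A)$. Here $c_l\in\{1,2\}$, and the Chebyshev polynomials of the second kind satisfy $\|\mathsf{U}_l(A)\|\le(l+1)\Omega^l$. By induction $\|\Ch_l(\tilde A)\|\le2\Omega^l$, and \eqref{eq:cheb} follows.

Suppose that $\lambda_{\min}(H)\le-2\phi$. For $A=A_\phi$ we then have $\Omega\ge1+\sqrt\beta$. With probability $1-\delta/2$, the component of $v$ along a top eigenvector of $A_\phi$ has size at least $\delta/(2\sqrt d)$. In that case $\|\Ch_q(\tilde A_\phi)v\|\ge\Omega^q(\delta/(4\sqrt d)-4q^2\eta)$. The component of this vector in the eigenspaces with $\lambda\ge-\phi$ has norm at most $1+4q^2\eta\,\Omega^q$. For a suitable $q=\tO(\beta^{-1/2})$ and inverse-polynomial $\eta$, that component of $u$ has squared norm at most $\phi/(2L+2\phi)$. Thus $u^THu\le-\phi/2$.

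Whenever $u^THu\le-\phi/2$, Taylor's theorem gives a decrease of at least $(\frac14-\frac16)\phi^3/M^2$. Otherwise we may assume that $H\succeq-2\phi I$. Then \eqref{eq:p} and \eqref{eq:cheb} give $\|p-p^\star\|\le4(1+\sqrt\beta)^{-q}\|p^\star\|$. So, again for $q=\tO(\beta^{-1/2})$, the residual $e=g+(H+4\phi I)p$ satisfies $\|e\|\le\phi\|p\|$. Let $\nu=p^T(H+4\phi I)p\ge2\phi\|p\|^2$. Then $\langle g,p\rangle=\langle e,p\rangle-\nu\le-\nu/2$, and
\[
f(w_t+\alpha p)-f(w_t)\le-\frac{\alpha\nu}2+\frac{\alpha^2\nu}2-2\phi\|\alpha p\|^2+\frac M6\|\alpha p\|^3\le-\phi\|\alpha p\|^2 .
\]
If $\alpha<1$, the right-hand side equals $-\phi^3/M^2$. If $\alpha=1$, then $\|\nabla f(w_t+p)\|\le\|e\|+4\phi\|p\|+M\|p\|^2/2\le6\phi\|p\|$, and the Hessian has changed by at most $\phi$.
\end{proof}

\begin{theorem}[Convergence of ODIN]\label{thm:nonconvex}
Let Assumption~\ref{ass} hold, let $\phi=\sqrt{M\varepsilon}/3$, and let $\psi\ge\phi$. Stop Algorithm~\ref{alg:odin} after its first full step. With probability at least $1-\delta$, the final point $w$ satisfies $\|\nabla f(w)\|\le\varepsilon$ and $\nabla^2f(w)\succeq-\sqrt{M\varepsilon}\,I$, and the number of rounds is
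\[
\tO\bigg(\Big(1+\frac{\sqrt M\,\Delta}{\varepsilon^{3/2}}\Big)\Big(\frac{r(\psi)^2}{d}+\sqrt{\frac\psi\phi}\Big)\bigg).
\]
In particular, if $r(\sqrt{M\varepsilon})\le\sqrt d$, then $\tO(1+\sqrt M\Delta\,\varepsilon^{-3/2})$ rounds suffice.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:iteration} to the first $1+\lfloor12M^2\Delta/\phi^3\rfloor$ iterations, dividing $\delta$ among them. Since $f$ cannot decrease by more than $\Delta$, one of them is a full step. By \eqref{eq:full}, the gradient then has norm at most $6\phi^2/M\le\varepsilon$, and the Hessian is at least $-3\phi I$. For the last claim, take $\psi=3\phi$.
\end{proof}

For comparison, deterministic first-order methods need $\Omega(\varepsilon^{-12/7})$ gradients \cite{LB}. The hard functions there are rotations of a function of $\operatorname{poly}(1/\varepsilon)$ variables, so their effective dimension is at most $\sqrt d$ when $d$ is large.

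\begin{corollary}[Convergence of ODIN Under the PL Inequality]\label{cor:PL}
In addition to Assumption~\ref{ass}, suppose that $f(w)-f^*\le\|\nabla f(w)\|^2/\mu$ for all $w$, and let $\varepsilon\le\Delta/2$. With a decreasing schedule for $\phi$, Algorithm~\ref{alg:odin} reaches $f(w)-f^*\le\varepsilon$, with probability at least $1-\delta$, in
\[
\tO\bigg(\Big(1+\frac{r(\mu)^2}d\Big)\Big(\Big(\frac{M^2\Delta}{\mu^3}\Big)^{1/4}+\log\frac\Delta\varepsilon\Big)\bigg)\quad\text{rounds.}
\]
\end{corollary}

\begin{proof}
Suppose that stage $s$ starts with $f-f^*\le\Delta_s=2^{-s}\Delta$, and use $\psi=\phi=\max\{\mu,(M^2\mu\Delta_s)^{1/4}\}$. At most $12M^2\Delta_s/\phi^3\le12\phi/\mu$ iterations of the stage are not full steps. For a full step, \eqref{eq:full} gives
\[
f(w_{t+1})-f^*\le\frac{36\phi^2\|p\|^2}\mu\le\frac{36\phi}\mu\big(f(w_t)-f(w_{t+1})\big),
\]
so the gap shrinks by a factor $1+\mu/(36\phi)$. Hence $O(\phi/\mu)$ iterations bring the gap to at most $\Delta_{s+1}$. Summing over the stages, and using $r(\phi)\le r(\mu)$ and a union bound, completes the proof.
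\end{proof}

\section{Lower Bound}\label{sec:lower}

We now show that the trade-off in Theorem~\ref{thm:solver} cannot be improved by unlimited local computation or by a different encoding of messages.

\begin{theorem}[Optimality]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $r$ be a profile, and let $\phi>0$, $B\ge d$, $m\ge d^C$ and $g=e_1$, the first coordinate vector. Consider the inputs $H_1,\ldots,H_m$ with $\|H_j\|\le md^2\phi$ whose average satisfies $d_\psi(H)\le r(\psi)$ for all $\psi$. Suppose that, on each such input, a $T$-round protocol with $B$-bit messages returns $\hat x$ with $\|\hat x-x\|\le\|x\|/2$ with probability at least $2/3$. Then
\[
T+1\ge c\min\big\{\cR(\phi)\,d/B,\ d^{1/24}\big\}.
\]
\end{theorem}

For $m=\lceil d^C\rceil$, Theorem~\ref{thm:solver} solves this task with $B=O(d\log d)$ and $T=O(\cR(\phi)\log d)$. So whenever $\cR(\phi)\le d^{1/24}$, the two bounds agree within a factor $O(\log^2d)$. In this range, the complexity is $\tilde\Theta(1+r^2/d)$ for Hessians of rank at most $r$. For Hessians of Frobenius norm at most $F$, it is $\tilde\Theta(1+(F/\phi)^{4/5}d^{-1/5})$.

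The theorem follows from a statement about one random instance. We regard the covariance of a random symmetric matrix as an operator on symmetric matrices with the Frobenius inner product. A matrix from the Gaussian orthogonal ensemble (GOE) is a centered Gaussian symmetric $n\times n$ matrix whose covariance is $2/n$ times the identity.

\begin{theorem}[Wigner Systems]\label{thm:wigner}
There are absolute constants $c,C>0$ with the following property. Let $n\ge C$, $m\ge n^C$ and $n^{-1/12}\le\phi\le c$. Give the workers independent GOE matrices $X_1,\ldots,X_m$, and let $H=m^{-1/2}\sum_jX_j$ and $x=(\phi I+\ii H)^{-1}e_1$. If a $T$-round protocol with $B$-bit messages achieves $\|\hat x-x\|\le\|x\|/2$ with probability at least $0.66$, then
\[
T+1\ge c/\phi\qquad\text{or}\qquad TB\ge cn^2 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower} from Theorem~\ref{thm:wigner}]
Let $\cR'=\min\{\cR(\phi),d^{1/24}\}$. We may assume that $\cR'$ exceeds a large constant. By continuity, there is $\psi$ with $r(\psi)^2/d=\psi/\phi=\cR(\phi)$. Let $n=\lfloor r(\psi)\rfloor\in[\sqrt d,d]$, and let $H_j=(\phi\cR'/3)\sqrt m\,X_j$, padded with zeros.

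A GOE matrix has norm at most $3$ with probability $1-o(1)$. By Markov's inequality, $\sum_j\|X_j\|_F^2\le mn^2$ with probability $1-o(1)$. On these events $\|H_j\|\le md^2\phi$ and $\|H\|\le\psi$. The two monotonicity properties of a profile then give
\[
d_s(H)\le n\min\{1,\psi^2/s^2\}\le r(s)\qquad\text{for all }s>0 .
\]
After rescaling, Theorem~\ref{thm:wigner} applies with shift $3/\cR'\ge n^{-1/12}$. It gives $T+1\ge c\min\{\cR',n^2/B\}$, and $n^2\ge\cR(\phi)d/4$.
\end{proof}

To prove Theorem~\ref{thm:wigner}, we follow the conditional mean of $x$ given the messages. We have $\|x\|^2\approx1/\phi$, and we show that the squared norm of the conditional mean grows by $O(1)$ per round.

Three ideas are involved. First, with many workers the conditional law of $H$ is nearly Gaussian, whatever the protocol. (Many players are used for a similar purpose in \cite{HLY}.) Second, a Gaussian resolvent approximately obeys the matrix Dyson equation \cite{HT,BBvH}. Third, we disclose for free every direction about which the messages say too much, in the spirit of the density-restoring step of \cite{GPW}.

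\subsection*{Gaussian Resolvents}

Write $\tau(A)=\tr(A)/n$. The \emph{covariance map} of a centered random symmetric matrix $N$ is $A\mapsto\E[NAN]$. It preserves positive semi-definiteness and depends linearly on the covariance of $N$. If two covariances differ by at most $\gamma$ in operator norm, then their maps differ by at most $n^2\gamma\|A\|$ at $A$. All resolvents below are complex symmetric, so their real parts are also their Hermitian parts.

\begin{lemma}\label{lem:gauss}
Let $\bar H$ be symmetric. Let $Z,N,N'$ be independent centered Gaussian symmetric matrices, with $N'$ distributed as $N$. Assume that the covariance of $Z+N$ has norm at most $3/n$. Let $\cZ$ and $\cS^+$ be the covariance maps of $Z$ and $N$, and let $\cS=\cZ+\cS^+$. For $\phi\le1$, put
\[
R=\big(\phi I+\ii(\bar H+Z+N)\big)^{-1},\quad R'=\big(\phi I+\ii(\bar H+Z+N')\big)^{-1},\quad G=\E R,\quad W=\E[R^*R'] .
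\]
Then, with $\zeta=Cn^{-1/2}\phi^{-5}$,
\begin{subequations}
\begin{align}
\E\|\cS^+(R-G)\|&\le\zeta\phi^3,\label{eq:g1}\\
\|(\phi I+\ii\bar H+\cS(G))G-I\|&\le\zeta\phi^2,\label{eq:g2}\\
G^*\cS(\re G)G&\preceq\re G+\zeta I,\label{eq:g3}\\
W&\preceq G^*G+G^*\cZ(W)G+\zeta I.\label{eq:g4}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Let $\cT$ be the covariance map of $X\in\{Z,N,Z+N\}$, and let $u,v$ be real unit vectors. Then $u^T\cT(A)v=\tr(A\,\E[Xv(Xu)^T])$. Each form $a^TXu$ with $\|a\|=1$ has variance at most $3/n$, so $\E[Xv(Xu)^T]$ has spectral norm at most $3/n$. Thus $|u^T\cT(A)v|\le3n^{-1/2}\|A\|_F$.

As functions of the underlying standard Gaussian variables, $R$ and $R^*R'$ are Lipschitz in the Frobenius norm, with constants $Cn^{-1/2}\phi^{-2}$ and $Cn^{-1/2}\phi^{-3}$. Gaussian concentration and a union bound over a net of $e^{Cn}$ pairs $(u,v)$ give
\begin{equation}\label{eq:conc}
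\E\|\cT(R-G)\|\le Cn^{-1/2}\phi^{-2},\qquad\E\|\cT(R^*R'-W)\|\le Cn^{-1/2}\phi^{-3}.
\end{equation}
This proves \eqref{eq:g1}. Gaussian integration by parts gives
\[
I=(\phi I+\ii\bar H)G+\E[\ii(Z+N)R]=(\phi I+\ii\bar H)G+\E[\cS(R)R].
\]
Let $\Xi=\phi I+\ii\bar H+\cS(G)$. By \eqref{eq:conc} and $\|R\|\le1/\phi$, we get $\|\Xi G-I\|\le Cn^{-1/2}\phi^{-3}$, which is \eqref{eq:g2}. Multiplying on the left by $G^*$ and taking Hermitian parts gives \eqref{eq:g3}.

Finally, take expectations in $R'=(\phi I-\ii(\bar H+Z+N))R^*R'$ and integrate by parts. Since $R'$ depends on $Z$ but not on $N$,
\[
G=(\phi I-\ii\bar H)W+\E[\cS(R^*)R^*R']-\E[\cZ(R^*R')R'] .
\]
By \eqref{eq:conc}, $\|\Xi^*W-(I+\cZ(W))G\|\le Cn^{-1/2}\phi^{-4}$. Multiply on the left by $G^*$, and use $\|G^*\Xi^*-I\|\le Cn^{-1/2}\phi^{-3}$ and $\|W\|\le\phi^{-2}$. As $W$ is Hermitian, this gives \eqref{eq:g4}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:wigner}}

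By fixing the shared randomness, we may take the protocol to be deterministic. Assume that $T\le1/\phi$ and $TB\le cn^2$. We must show that $T+1\ge c/\phi$. Let $\theta=10^{-3}$. Below, $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, uniformly over protocols. Note that $\zeta\le Cn^{-1/12}=o(1)$.

\paragraph{Step 1: Disclosing directions.}
We construct subspaces $\{0\}=Q_0\subseteq Q_1\subseteq\cdots$. The $\sigma$-field $\cF_t$ is generated by the first $t$ rounds and by the restrictions of all the $X_j$ to $Q_t$. The subspace $Q_{t+1}$ will be $\cF_t$-measurable. Given $\cF_t$, passing to $\cF_{t+1}$ reveals a separate function of each $X_j$. Hence the $X_j$ remain conditionally independent. In particular, the conditional covariance of $H$ is the average of those of the $X_j$.

Condition on $\cF_t$. For a subspace $Q\supseteq Q_t$, let $\cF^Q$ add to $\cF_t$ the messages of round $t+1$ and the restrictions of the $X_j$ to $Q$. Let $\cS^Q$ be the expected covariance map of $H$ given $\cF^Q$. Let $\Pi_Q$ be the orthogonal projection onto $Q^\perp$. Let $\cK(Q)$ be the average over $j$ of the expected relative entropy of the law of $\Pi_QX_j\Pi_Q$ given $\cF^Q$, with respect to the law of the same block of a GOE matrix. Define $\cK_t$ in the same way from $\cF_t$ and $Q_t$. Then $\cK_0=0$. Also $\cK(Q_t)\le\cK_t+B$, because the increase for worker $j$ is the conditional mutual information between $X_j$ and its message.

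Start with $Q=Q_t$. While $\dim Q\le\theta n/4$ and some unit vector $u\perp Q$ has $u^T\cS^Q(I)u<1-\theta$, replace $Q$ by $Q'=Q+\mathbb{R}u$. Let $Q_{t+1}$ be the final subspace.

We claim that each replacement lowers $\cK$ by at least $\theta^2n/20$. Under the GOE law, the column $\Pi_QX_ju$ is independent of the block $\Pi_{Q'}X_j\Pi_{Q'}$. By the chain rule, $\cK(Q)-\cK(Q')$ is therefore at least the average expected relative entropy of $\Pi_{Q'}X_ju$ given $\cF^Q$. The reference law of this vector is $\mathcal{N}(0,I/n)$ in dimension $n'=n-\dim Q'\ge(1-\theta/2)n$.

Gaussians maximize entropy. So a law whose covariance has trace $v$ has relative entropy at least $\frac{n'}2h(nv/n')$, where $h(s)=s-1-\log s$. The average of these traces is at most $u^T\cS^Q(I)u<1-\theta$. The function $h$ is convex, and decreasing on $(0,1]$. Hence the drop is at least $\frac{n'}2h(1-\theta/2)\ge\theta^2n/20$, as claimed.

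Since $\cK(Q_{t+1})=\E[\cK_{t+1}\mid\cF_t]$ and $\cK_T\ge0$, we obtain $\E\dim Q_T\le20TB/(\theta^2n)$. For small $c$, it follows that $\dim Q_T\le\theta n/4$ with probability at least $0.995$.

Write $\Pi_t=\Pi_{Q_t}$. Let $\cC_t$ and $\cS_t$ be the covariance and the covariance map of $H$ given $\cF_t$, and put
\[
\cC_t^+=\E[\cC_{t+1}\mid\cF_t],\qquad\cS_t^+=\E[\cS_{t+1}\mid\cF_t],\qquad\cZ_t=\cS_t-\cS_t^+ .
\]
By the law of total covariance, $\cC_t^+\preceq\cC_t$, and $\cZ_t$ is the conditional covariance map of $\E[H\mid\cF_{t+1}]-\E[H\mid\cF_t]$. As $H$ is known on $Q_t$, both $\cT=\cS_t$ and $\cT=\cZ_t$ satisfy $\cT(A)=\Pi_t\cT(\Pi_tA\Pi_t)\Pi_t$. By construction,
\begin{equation}\label{eq:fresh}
\cS_t^+(I)\succeq(1-\theta)\Pi_{t+1}\qquad\text{whenever }\dim Q_{t+1}\le\theta n/4 .
\end{equation}

\paragraph{Step 2: Gaussian approximation.}
Let $(X_j')$ be a conditionally independent copy of $(X_j)$ given $\cF_{t+1}$, and let $H'=m^{-1/2}\sum_jX_j'$. Given $\cF_t$, the pairs $(X_j,X_j')$ are independent. So are the covariances of the $X_j$ given $\cF_{t+1}$. Since $\E\|X_j\|_F^4\le Cn^2$, the second fact gives $\E\|\cC_{t+1}-\cC_t^+\|^2\le Cn^2/m$.

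A sum of independent centered vectors $\xi_j\in\mathbb{R}^l$ is within $1$-Wasserstein distance $C(l\sum_j\E\|\xi_j\|^3)^{1/3}$ of the Gaussian with the same covariance. Indeed, convolving a $1$-Lipschitz function with $\mathcal{N}(0,s^2I)$ changes it by at most $s\sqrt l$ and bounds its third derivative by $C/s^2$. Lindeberg's replacement argument, optimized over $s$, then gives the bound.

Let $\varpi_t$ be this distance for the law of $(H,H')$ given $\cF_t$. Then $\E\varpi_t^3\le Cn^{7/2}m^{-1/2}$. For $m\ge n^C$, Markov's inequality shows that with probability $1-o(1)$,
\[
\varpi_t\le n^{-10}\quad\text{and}\quad\|\cC_{t+1}-\cC_t^+\|\le n^{-10}\qquad\text{for all }t<T .
\]

Now put
\[
R=(\phi I+\ii H)^{-1},\qquad G_t=\E[R\mid\cF_t],\qquad W_t=\E[G_{t+1}^*G_{t+1}\mid\cF_t].
\]
The matrix $H$ is itself GOE. Orthogonal invariance and the symmetry $H\mapsto-H$ give $G_0=\gamma I$ with $\gamma>0$. Also $\cS_0(I)=(1+1/n)I$. So \eqref{eq:g2} gives $\gamma\in[0.99,1.01]$ for small $c$ and large $n$. By the Poincar\'e inequality, $R_{11}$ and $\tau(R)$ have variance at most $Cn^{-1}\phi^{-4}=o(1)$.

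For $t<T$, let $\cE_t\in\cF_t$ be the event that the following hold for all $s\le t$:
\begin{enumerate}
\item[(a)] $\dim Q_{s+1}\le\theta n/4$ and $\varpi_s\le n^{-10}$;
\item[(b)] $\tau(\re G_s)\le1.1$ and $(\re G_s)_{11}\le1.1$;
\item[(c)] if $s\ge1$, then $\|\cC_s-\cC_{s-1}^+\|\le n^{-10}$ and $\|\cS_{s-1}^+(G_s-G_{s-1})\|\le\phi/10$.
\end{enumerate}
Let $\cE_{-1}$ be the sure event. On $\cE_t$ we have $\|\cC_t\|\le2/n+n^{-9}$, and hence $\cS_t(I)\preceq(1+2/n)I$.

The Gaussian law that matches $(H,H')$ given $\cF_t$ has the form in Lemma~\ref{lem:gauss}, with maps $\cZ_t$ and $\cS_t^+$. Moreover, $W_t=\E[R^*R'\mid\cF_t]$, where $R'$ is the resolvent of $H'$. The quantities $R$, $R^*R'$ and $\|\cS_t^+(R-G_t)\|$ are $C\phi^{-3}$-Lipschitz in $(H,H')$. Therefore, on $\cE_t$, the bounds \eqref{eq:g1}, \eqref{eq:g3} and \eqref{eq:g4} hold for the true conditional law and for $G_t$ and $W_t$, after we enlarge the constant in $\zeta$.

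In particular, Jensen's inequality gives $\E[\|\cS_t^+(G_{t+1}-G_t)\|\mid\cF_t]\le\zeta\phi^3$ on $\cE_t$. So the probability that, for some $s$, $\cE_{s-1}$ holds and the last condition in (c) fails is at most $10T\zeta\phi^2=o(1)$. Condition (b) holds for all $s$ with probability $1-o(1)$, by Doob's maximal inequality. Altogether, $\mathbb{P}(\cE_{T-1})\ge0.99$.

\paragraph{Step 3: The undisclosed part of the resolvent stays bounded.}
Let $\Gamma_t=\cS_t(\re G_t)$. We claim that on $\cE_t$,
\begin{equation}\label{eq:invariant}
\Gamma_t\succeq\tfrac12\Pi_t,\qquad G_t^*\Pi_tG_t\preceq2\re G_t+2\zeta I,\qquad\|\Pi_tG_t\Pi_t\|\le3 .
\end{equation}
The first inequality implies the second, by \eqref{eq:g3}. The second implies the third, since $a=\|\Pi_tG_t\Pi_t\|$ then satisfies $a^2\le2a+2\zeta$. The first holds at $t=0$, where $\Gamma_0=\gamma(1+1/n)I$.

Suppose that \eqref{eq:invariant} holds for all $s\le t$ and that $\cE_{t+1}$ occurs. By (c), $\Gamma_{s+1}$ is within $\phi/10+n^{-7}$ of $\cS_s^+(\re G_s)=\Gamma_s-\cZ_s(\re G_s)$. By the third inequality in \eqref{eq:invariant},
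\[
\cZ_s(\re G_s)\preceq3\cZ_s(I)=3\cS_s(I)-3\cS_s^+(I).
\]
Since $\|\cS_s^+(I)-\cS_{s+1}(I)\|\le n^{-8}$, we get
\[
\Gamma_{s+1}-3\cS_{s+1}(I)\succeq\Gamma_s-3\cS_s(I)-\tfrac\phi5I .
\]
Sum over $s\le t$, recall that $T\le1/\phi$, and multiply by $\Pi_{t+1}$ on both sides. With \eqref{eq:fresh}, this gives
\[
\Gamma_{t+1}\succeq\big(3(1-\theta)+\gamma-3-\tfrac15-o(1)\big)\Pi_{t+1}\succeq\tfrac12\Pi_{t+1},
\]
which proves the claim.

\paragraph{Step 4: One round makes bounded progress.}
Let $y_t=G_te_1=\E[x\mid\cF_t]$. We work on $\cE_t$ and drop the index $t$. By \eqref{eq:invariant} and (b), $\|\Pi y\|^2\le3$ and $\tau(G^*\Pi G)\le3$. Since $G^T=G$, we have $\|G\Pi\|_F=\|\Pi G\|_F$, and so $\tau(\Pi G^*G\Pi)\le3$ as well.

If $Z$ is centered and its covariance has norm at most $3/n$, then $\E|a^*Zu|^2\le(3/n)\|a\|^2\|u\|^2$ for all complex $a$ and $u$. Expanding $\Pi A\Pi$ in eigenvectors gives
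\[
\cZ(A)\preceq3\,\tau(\Pi A\Pi)\,\Pi\qquad\text{for all }A\succeq0 .
\]
Put $\kappa=\tau(\Pi W\Pi)$, $Y=\cZ(W)$ and $V=\cZ(I)$. Then $0\preceq Y\preceq3\kappa\Pi$ and $0\preceq V\preceq3\Pi$. By \eqref{eq:fresh},
\[
\tau(V)\le1+2/n-(1-\theta)(1-\theta/4)\le2\theta .
\]
We now use \eqref{eq:g4} twice, together with $\|\Pi G\Pi\|\le3$:
\begin{align*}
\kappa&\le\tau(\Pi G^*G\Pi)+\tau(\Pi G^*YG\Pi)+\zeta\le3+9\tau(Y)+\zeta,\\
\tau(Y)=\tau(VW)&\le\tau(VG^*G)+\tau(VG^*YG)+\zeta\le9+27\kappa\,\tau(V)+\zeta .
\end{align*}
Hence $\kappa\le85+486\,\theta\kappa$, and so $\kappa\le170$. A last use of \eqref{eq:g4} gives, on $\cE_t$,
\[
\E\big[\|y_{t+1}\|^2\mid\cF_t\big]=W_{11}\le\|y_t\|^2+3\kappa\|\Pi y_t\|^2+\zeta\le\|y_t\|^2+1600 .
\]
The events $\cE_t$ decrease and $\|y_0\|=\gamma$. Therefore $\E[\|y_T\|^2\mathbf{1}_{\cE_{T-1}}]\le1600(T+1)$.

\paragraph{Step 5: Conclusion.}
Since $\phi\|x\|^2=\re R_{11}$, we have $\E\big|\sqrt\phi\|x\|-1\big|\le0.02$. Let $\hat u=\hat x/\|\hat x\|$, with $\hat u=0$ if $\hat x=0$. The ratio $\re(\hat u^*x)/\|x\|$ is always at least $-1$, and it is at least $\sqrt3/2$ when the protocol succeeds. Thus
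\[
\sqrt\phi\;\E\big[\re(\hat u^*x)\mathbf{1}_{\cE_{T-1}}\big]\ge0.86\cdot0.65-0.34-0.02>0.19 .
\]
Both $\hat u$ and $\cE_{T-1}$ are $\cF_T$-measurable, so $x$ may be replaced by $y_T$ on the left. By Step 4, the left-hand side is at most $40\sqrt{\phi(T+1)}$. Hence $T+1\ge c/\phi$. \qed

\section{Conclusion and Future Work}

With messages of $O(d)$ numbers, removing $r$ dominant directions of the Hessian costs about $r^2/d$ rounds, for any distribution of the data. When the effective dimension is at most $\sqrt d$ and the Hessian is bounded and Lipschitz, a distributed method can therefore match the rate of centralized cubic Newton, up to logarithms. For the Newton step itself, the trade-off \eqref{eq:R} is optimal up to logarithms when there are many workers and its value is at most $d^{1/24}$.

Several questions remain. First, the lower bound needs polynomially many workers, whose indefinite Hessians are about $\sqrt m$ times larger than their average. We have not proved it for two workers, for convex local functions, or beyond $d^{1/24}$ rounds. Second, it concerns the sub-problem \eqref{eq:step}, and it does not show that Theorem~\ref{thm:nonconvex} is optimal among all protocols for \eqref{eq:problem}. Finally, unlike DINO, our method needs a Lipschitz Hessian and bounds on the problem parameters, and we have not tested it numerically. An adaptive version with structured sketches would be a natural next step.

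\begin{thebibliography}{99}\small

\bibitem{DINO} R.~Crane and F.~Roosta. DINO: Distributed Newton-type optimization method. \emph{ICML}, 2020.

\bibitem{DANE} O.~Shamir, N.~Srebro and T.~Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. \emph{ICML}, 2014.

\bibitem{DiSCO} Y.~Zhang and L.~Xiao. DiSCO: Distributed optimization for self-concordant empirical loss. \emph{ICML}, 2015.

\bibitem{GIANT} S.~Wang, F.~Roosta, P.~Xu and M.~W.~Mahoney. GIANT: Globally improved approximate Newton method for distributed optimization. \emph{NeurIPS}, 2018.

\bibitem{AL} O.~Axelsson and G.~Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numerische Mathematik}, 48, 1986.

\bibitem{FedNL} M.~Safaryan, R.~Islamov, X.~Qian and P.~Richt\'arik. FedNL: Making Newton-type methods applicable to federated learning. \emph{ICML}, 2022.

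\bibitem{FedNS} J.~Li et al. FedNS: A fast sketching Newton-type algorithm for federated learning. arXiv:2401.02734, 2024.

\bibitem{CDHS} Y.~Carmon, J.~C.~Duchi, O.~Hinder and A.~Sidford. Accelerated methods for nonconvex optimization. \emph{SIAM Journal on Optimization}, 28, 2018.

\bibitem{NP} Y.~Nesterov and B.~T.~Polyak. Cubic regularization of Newton method and its global performance. \emph{Mathematical Programming}, 108, 2006.

\bibitem{LB} Y.~Carmon, J.~C.~Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I and II. \emph{Mathematical Programming}, 184, 2020, and 185, 2021.

\bibitem{lazy} N.~Doikov, E.~M.~Chayti and M.~Jaggi. Second-order optimization with lazy Hessians. \emph{ICML}, 2023.

\bibitem{JMP} R.~Jiang, A.~Mokhtari and F.~Patitucci. Improved complexity for smooth nonconvex optimization: A two-level online learning approach with quasi-Newton methods. \emph{STOC}, 2025.

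\bibitem{Liu} Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue and C.~Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv preprint, 2023.

\bibitem{DMY} M.~Derezi\'nski, C.~Musco and J.~Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. arXiv:2405.05865, 2024.

\bibitem{DRP} L.~Zhang, M.~Mahdavi, R.~Jin, T.~Yang and S.~Zhu. Recovering the optimal solution by dual random projection. \emph{COLT}, 2013.

\bibitem{BWZ} C.~Boutsidis, D.~P.~Woodruff and P.~Zhong. Optimal principal component analysis in distributed and streaming models. \emph{STOC}, 2016.

\bibitem{AS} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.

\bibitem{VWW} S.~S.~Vempala, R.~Wang and D.~P.~Woodruff. The communication complexity of optimization. \emph{SODA}, 2020.

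\bibitem{DEM} M.~Derezi\'nski, E.~N.~Epperly and R.~A.~Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem{KW} P.~Kacham and D.~P.~Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.

\bibitem{ROW} C.~W.~Royer, M.~O'Neill and S.~J.~Wright. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. \emph{Mathematical Programming}, 180, 2020.

\bibitem{KL} V.~Koltchinskii and K.~Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli}, 23, 2017.

\bibitem{HLY} K.~Hosseini, S.~Lovett and G.~Yaroslavtsev. Optimality of linear sketching under modular updates. \emph{CCC}, 2019.

\bibitem{HT} U.~Haagerup and S.~Thorbj{\o}rnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. \emph{Annals of Mathematics}, 162, 2005.

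\bibitem{BBvH} A.~S.~Bandeira, M.~T.~Boedihardjo and R.~van Handel. Matrix concentration inequalities and free probability. \emph{Inventiones Mathematicae}, 234, 2023.

\bibitem{GPW} M.~G\"o\"os, T.~Pitassi and T.~Watson. Query-to-communication lifting for BPP. \emph{FOCS}, 2017.

\end{thebibliography}

\end{document}
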